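# A DICHOTOMY FOR STATE SPACE CONSTRAINED LINEAR OPTIMAL CONTROL PROBLEMS WITH ANALYTIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a linear control system with analytic time-varying coefficients, linear inequality constraints on state and control, and a convex quadratic cost which is positive definite in the control. We ask how many coefficients a piecewise polynomial control needs in order to be optimal within $\varepsilon$, with integrated constraint violation at most $\varepsilon$. The answer is decided by the differential equations of the boundary arcs. If these have no oscillatory irregular singular point, a power of $\log(1/\varepsilon)$ suffices for all feasible instances with bounded data from a fixed finite dimensional family and bounded optimal control. If the coefficient functions are also computable in polynomial time, an adaptive cutting plane algorithm finds such a control in time polynomial in $\log(1/\varepsilon)$ and the input length. If there is such a singular point, suitable data and time intervals require a power of $1/\varepsilon$. For one system of the second kind, with polynomial coefficients, the problem is NP-hard.

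## 1. INTRODUCTION AND SUMMARY

Kapur and Van Slyke [8] treat time-varying linear control problems by replacing the state space constraints with finitely many weighted integrals of them, and then discretizing. They prove convergence without a rate. They identify the number of time steps, rather than the dimension of the system, as what makes high accuracy expensive. We determine exactly when a large discretization can be avoided, for analytic coefficients and quadratic costs that are positive definite in the control.

Published rates usually rest on assumptions about the solution. Dontchev and Hager [5] prove first order convergence of Euler's method for regular first order constraints. Hager et al. [7] obtain high order rates for control constraints and smooth solutions. Trélat and Mortari [14] obtain geometric convergence with state constraints, given a finite sequence of analytic arcs. But a third order constraint can already produce infinitely many arcs (Robbins [13]). For separated continuous linear programs with constant matrices there are structure theorems (Pullan [12]) and approximation algorithms (Fleischer and Sethuraman [6]). We assume nothing about the order of the const, the number of arcs, or the existence of multipliers. Our subject is the effect of time dependence, and we know of no earlier criterion separating the two kinds of time-varying system.

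Section 2 states the criterion and three theorems. The proofs then come in two parts.

Sections 3 and 4 treat systems without oscillatory singular points. The main step is Lemma 3.3: if finitely many linear functions of state and costate nearly return to their values, no significant switch has occurred in between. This bounds the number of arcs, and Section 4 shows how to locate them. The limit argument is in the spirit of compensated compactness (Murat [11]). Bases adapted to arbitrary weights are familiar from Vavasis and Ye [16], and the count of iterations follows an idea of Clarkson [3].

Sections 5 and 7 treat oscillatory systems. The former proves the lower bound, and the latter gives the NP-hard example by a reduction from Manders and Adleman [10]. Section 6 discusses linear costs and how to verify the criterion.

## 2. OPTIMAL CONTROL PROBLEMS WITH ANALYTIC COEFFICIENTS

We consider

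$$\text{(1)}\qquad\begin{aligned}\text{Minimize}\quad&J(u)=\int_a^b\left[\tfrac12x\cdot Qx+\tfrac12u\cdot Pu+f_1\cdot x+f_2\cdot u\right]dt+f_3\cdot x(b)\\ \text{Subject to}\quad&\dot x=Ax+Bu,\qquad x(a)=\xi,\qquad Gx(b)\le e,\\&s:=d-Dx-Eu\ge0\quad\text{a.e. on }[a,b],\end{aligned}$$

where $x(t)\in\mathbb R^n$ and $s(t)\in\mathbb R^m$. The last line includes state space, control and mixed constraints. We call $(A,B,D,E,Q,P)$ the *plant*.

**Assumption A1:** The plant is real analytic near $[0,T]$. The matrices $Q(t)$ and $P(t)$ are symmetric, $Q(t)$ is positive semidefinite, and $P(t)$ is positive definite.

**Assumption A2:** The functions $d,f_1,f_2$ belong to fixed finite dimensional spaces of functions analytic near $[0,T]$. An *instance* consists of their coordinates, of $\xi,f_3,G,e$, and of $[a,b]\subset[0,T]$. It is feasible, and $R\ge2$ bounds its entries and the $L_2$ norm of its optimal control.

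**Assumption A3** (for running times only): The instance and $R$ are given as rational numbers. Taylor coefficients of the plant and of the basis functions at rational points can be computed in time polynomial in the order, the length of the point and the number of digits.

As in [8], infeasibility is measured by an integral. We add a term for the terminal condition:

$$g(u)=\int_a^b\sum_i\max(0,-s_i)\,dt+\max\big(0,\max_j(Gx(b)-e)_j\big).$$

An *$\varepsilon$-solution* is a control with $J(u)\le J^*+\varepsilon$ and $g(u)\le\varepsilon$, where $J^*$ is the optimal value. The *size* of a piecewise polynomial control is its total number of coefficients. Positive constants $C,c,\kappa$ depend only on the plant and the data spaces.

When the constraints in a set $I$ are active, the homogeneous optimality equations are

$$\text{(2)}\qquad\begin{aligned}Qx+\dot p+A^Tp+D_I^T\lambda&=0,&\qquad Pu+B^Tp+E_I^T\lambda&=0,\\-\dot x+Ax+Bu&=0,&D_Ix+E_Iu&=0.\end{aligned}$$

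We need two groups of classical facts about such systems.

*Elimination.* Let $\mathcal D$ be the ring of differential operators with coefficients meromorphic near $[0,T]$. Any two nonzero elements have nonzero common left and right multiples. Every matrix over $\mathcal D$ can be diagonalized by invertible row and column operations (Cohn [4]). Hence a square system $\mathcal LX=w$ is of one of two kinds. Either $\mathcal LU=0$ for some nonzero column $U$ over $\mathcal D$, called an *operator solution*, or the system is *regular*. Off a finite set of times, a regular system is equivalent to

$$\text{(3)}\qquad\dot Y=\mathcal AY+\mathcal Bw,\qquad X=\mathcal CY+\sum_l\frac{d^l}{dt^l}(\mathcal B_lw).$$

Here the matrices are meromorphic, and $Y$ is obtained from $X$ by a matrix over $\mathcal D$. We call $I$ *independent* if (2) is regular.

*Exponents.* Choose a point of $[0,T]$ and a side of it lying in $[0,T]$. Let $t$ denote distance from that point. In a narrow sector about the positive axis, $\dot Y=\mathcal AY$ has a fundamental matrix

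$$\text{(4)}\qquad S(t)\operatorname{diag}\big(e^{\Phi_j(t)}\big)$$

(Wasow [17, Theorem 19.1]). The *exponents* $\Phi_j$ are polynomials without constant term in some $t^{-1/p_0}$. The matrices $S,S^{-1}$ are holomorphic and $O(|t|^{-\kappa})$. The columns of (4) are asymptotic to a basis of formal solutions $e^{\Phi_j}t^{r}\sum_l(\log t)^lS_l$, where the sum is finite and the $S_l$ are Laurent series in $t^{1/p_0}$.

The exponents of a system are those of a subsystem together with those of the quotient. For a scalar equation $\sum c_l(t)y^{(l)}=0$, each root $\zeta(t)$ of $\sum c_l(t)\zeta^l$ is either $O(1/t)$ or asymptotic to the derivative of a nonzero exponent (van der Put and Singer [15, Chapter 3]).

**Definition:** The plant is *oscillatory* if, for some independent $I$, some point and some side, (2) has a nonzero exponent with purely imaginary leading coefficient.

Thus $t^2\dot y=iy$ is the model of what is excluded below, while $t^2\dot y=y$ and $t\dot y=iy$ are allowed. Only finitely many points have nonzero exponents.

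**Theorem 1:** *Assume A1 and A2, and suppose the plant is not oscillatory. For $0<\varepsilon<1/2$, every instance has an $\varepsilon$-solution of size at most $C\log^C(R/\varepsilon)$. Under A3, one can be computed in time polynomial in the length of the instance and $\log(R/\varepsilon)$.*

**Theorem 2:** *Assume A1, and suppose the plant is oscillatory. There are analytic $d,f_1,f_2$ and constants $R,c>0$ with the following property. For every small $\varepsilon$, some choice of $a,b,\xi,f_3$ gives an instance satisfying A2 for which every piecewise polynomial $\varepsilon$-solution has size at least $\varepsilon^{-c}$.*

**Theorem 3:** *There is a system with nine states, constant $A$ and $B$, bounds on the controls, and state space constraints whose coefficients are polynomials over $\mathbb Q[\pi]$, for which computing an $\varepsilon$-solution on $[0,1]$ is NP-hard, with $\varepsilon$ given in binary. This holds both for $Q=0$, $P=I$ and for a linear cost.*

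## 3. COUNTING THE ARCS

In this section and the next, the plant is not oscillatory. Let $u^*$ minimize $F=J+Mg$, where $M\ge1$. Since $F$ is convex and continuous on $L_2$, there are multipliers with

$$\text{(1)}\qquad\begin{aligned}\dot x&=Ax+Bu,&-\dot p&=Qx+f_1+A^Tp+D^T\lambda,\\s^+-s^-&=d-Dx-Eu,\qquad&0&=Pu+f_2+B^Tp+E^T\lambda,\end{aligned}$$

and with $p(b)$ a subgradient of the terminal terms. Put $k=2m$ and

$$\alpha=(s^+,s^-),\qquad\beta=(\lambda,M-\lambda),\qquad w=(\alpha,\beta)\in\mathbb R^{2k}.$$

Then $w\ge0$ and $\alpha\cdot\beta=0$.

Comparison with $u=0$ bounds $\|u^*\|_2$, and (1) then bounds $x,p,u^*$ uniformly. So some $R_1$, polynomial in $R$ and $M$, bounds all data and variables, and $x,p$ have Lipschitz constant $CR_1$. Taking differences of (1) between two times gives

$$-\Delta\alpha\cdot\Delta\beta=-\Delta s\cdot\Delta\lambda\le-\Delta u\cdot P\Delta u+CR_1^2|\Delta t|.$$

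Hence, almost everywhere,

$$\text{(2)}\qquad0\le\alpha(t)\cdot\beta(\tilde t)\le CR_1^2|t-\tilde t|.$$

Regard $M$ and the coordinates of $d,f_1,f_2$ as further unknowns $\theta$, with $\dot\theta=0$. Then (1) is a homogeneous system in a vector $X$, with $k$ more unknowns than equations. Prescribing $\lambda$ and $s^-$ leaves an ordinary differential equation. So the operator solutions have rank $k$ and are determined by their $w$ parts. For compactly supported solutions, integration by parts gives

$$\text{(3)}\qquad\int\alpha\cdot\beta\,dt=\int(x\cdot Qx+u\cdot Pu)\,dt\ge0.$$

A *selection* $Z$ contains exactly one of $\alpha_i,\beta_i$ for each $i$. It is *determinate* if (1), with $w_Z$ prescribed, is regular. A selection containing both $\lambda_i$ and $M-\lambda_i$ is not determinate. For any other selection, let $I$ consist of those $i$ for which both $s_i^+$ and $s_i^-$ are selected. Then $Z$ is determinate exactly when $I$ is independent. Its exponents are those of (2.2), together with zeros coming from $\theta$.

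Let $Z$ be determinate and $j\notin Z$. Differentiate the expression (2.3) for $w_j$ until the rows multiplying $Y$ become dependent. This gives a relation

$$\text{(4)}\qquad\sum_{i\in Z\cup\{j\}}v_iw_i=0,\qquad v_i\in\mathcal D,\quad v_j\ne0,$$

in which the exponents of $v_j$ are among those of $Z$. Fix one such relation for each pair $(Z,j)$.

Each relation is a combination over $\mathcal D$ of the equations of the system, in which only $x,p,\theta$ are differentiated. Therefore, for smooth $\varphi$ on an interval free of poles,

$$\text{(5)}\qquad\int_{t'}^{t''}\sum_iw_i\,v_i^*\varphi\,dt=\sum_l\Big[\psi_l\,\varphi^{(l)}\Big]_{t'}^{t''}.$$

Here $v_i^*$ is the formal adjoint, and each $\psi_l$ is a meromorphic row applied to $(x,p,\theta)$. Let $\Psi$ be the finite set of all these functions.

We now work on one side of one point, with $t>0$ the distance from it. By compactness, finitely many of the resulting neighborhoods cover $[0,T]$.

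For $v=\sum c_l\,d^l/dt^l$ and a length $\sigma$, put $|v|=\max_l|c_l(t)|\sigma^{-l}$. A *scaling sequence* is a sequence $(t_\nu,\sigma_\nu)$ with $t_\nu\to0$ and $\sigma_\nu/t_\nu\to0$. Nonzero coefficients satisfy $c_l'/c_l=O(1/t)$. So if $v\neq0$, then in the variable $y=(t-t_\nu)/\sigma_\nu$ the operators $v/|v|$ converge along a subsequence to a nonzero operator with constant coefficients. These limits respect products and adjoints.

The hypothesis on the plant enters as follows. Each root $\zeta$ of the symbol of $v_j$ in (4) is either $O(1/t)$ or satisfies $|\operatorname{Re}\zeta|\ge c|\zeta|$. Factoring the symbol gives, for small $t$ and $\sigma/t$,

$$\text{(6)}\qquad|v_j(t,i\omega/\sigma)|\ge c|v_j|\qquad\text{on the band }\tfrac12\le|\omega|\le2.$$

A positive vector $W\in\mathbb R^{2k}$ is *balanced* if the product of the weights of $\alpha_i$ and $\beta_i$ is independent of $i$.

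**Lemma 1:**

*(a) Take a scaling sequence and balanced vectors $W^\nu$. Measure $w_i$ in units $W_i^\nu$, and divide each relation (4) by $\max_i|v_i|W_i^\nu$. Along a subsequence the relations converge. For all but finitely many real $\omega$, the limit relations at $d/dy=i\omega$ hold on a $k$-dimensional subspace $V(\omega)\subset\mathbb C^{2k}$ on which $\operatorname{Re}\alpha\cdot\bar\beta\ge0$.*

*(b) There is $C_0$ such that, for small $t$ and $\sigma/t$, every balanced $W$ has an* adapted *selection. This means a determinate $Z$ all of whose relations satisfy $|v_i|W_i\le C_0|v_j|W_j$.*

**Proof:** Take the $w$ parts of $k$ independent operator solutions. Normalize a column $U$, in the new units, by dividing by $\max_i|U_i|/W_i^\nu$. The first column has a limit with some nonzero entry. Using common right multiples, replace the other columns by independent combinations which vanish in that entry. Continue with the second column, and so on. The limit matrix $U^\infty(\zeta)$ contains a triangular block with nonzero diagonal, so it has rank $k$.

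Let $V(\omega)$ be the range of $U^\infty(i\omega)$. Each relation annihilates the columns, so its limit annihilates $V(\omega)$. Apply the normalized columns to test functions of $y$ and add the results. Since the weights are balanced, (3) persists in the new units and passes to the limit. The test functions are arbitrary, so Plancherel's theorem gives $\operatorname{Re}\alpha\cdot\bar\beta\ge0$ on $V(\omega)$. This proves (a).

On $V(\omega)$ we have $|\alpha+\beta|^2\ge|\alpha|^2+|\beta|^2$. Hence $\det(U_\alpha^\infty+U_\beta^\infty)\not\equiv0$. Expanding by rows, we find a selection $Z$ with $\det U_Z^\infty\not\equiv0$. This selection is determinate. Otherwise the block $U_Z$ would be singular, and the normalized limit of a nonzero row annihilating it would annihilate $U_Z^\infty$.

The limit of each relation (4) for this $Z$ is nonzero. It cannot involve $w_Z$ alone, so its $j$th entry is nonzero. Thus $Z$ is adapted along the subsequence, with some finite constant. If (b) failed, there would be a sequence having no such subsequence. ∎

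If $Z$ is adapted along the sequence, (6) lets us solve its limit relations for the coordinates outside $Z$. So $V(\omega)$ extends smoothly to the whole band, and the inequality in (a) holds there by continuity.

Call an interval $[t',t'']\subset[a,b]$ of length $\ell$ *$(\delta,\eta)$-recurrent* if $t''\le\delta$, $\ell\le\delta t'$, and

$$|\psi(t'')-\psi(t')|\le\delta|\psi(t')|+\eta\qquad\text{for all }\psi\in\Psi.$$

Extend $w$ periodically from this interval to the line, and put

$$\rho(\tau)=\int_{t'}^{t''}\alpha(t+\tau)\cdot\beta(t)\,dt.$$

By (2), $0\le\rho(\tau)\le CR_1^2|\tau|$. Fix a kernel $\mathcal K\ne0$ whose Fourier transform is smooth, even, nonnegative and supported in the interior of the band.

**Lemma 2:** *There are $C,\kappa$ such that for each integer $L\ge1$ there is $\delta>0$ with the following property. On a $(\delta,\eta)$-recurrent interval with $\eta>0$, for $0<\sigma\le\ell$ and $\eta'=\eta\sigma^{-\kappa}/\delta$,*

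$$\text{(7)}\qquad\int\mathcal K\Big(\frac\tau\sigma\Big)\rho(\tau)\frac{d\tau}\sigma\ge-\frac CL\int\frac{\rho(\tau)}{(1+|\tau|/\sigma)^2}\frac{d\tau}\sigma-C\eta'(R_1+\eta').$$

**Proof:** Use the variable $y=(t-t')/\sigma$, and give $w_i$ the weight

$$\eta'+\int(1+|y-y'|)^{-2}w_i(y')\,dy'.$$

Let $\mathcal E(y)$ be the sum, over the $k$ pairs, of the product of the two weights in the pair. Enlarge the weight of each $\alpha_i$ until every product equals $\mathcal E(y)$. The resulting weights $W(y)$ are balanced. Their logarithms are uniformly Lipschitz, and

$$\text{(8)}\qquad W_i(y)\le(1+|y-y'|)^6W_i(y').$$

*The periodic function nearly satisfies the relations.* In (5), take $\varphi$ to be $(t-t')^l$ times a cutoff of width $\sigma$ which equals one near $t'$. This gives

$$|\psi_l(t')|\le C\sigma^l\sum_i|v_i|\int_{t'}^{t'+\sigma}w_i\,dt.$$

Now sum (5) over all periods. The boundary terms contain only the differences $\psi_l(t'')-\psi_l(t')$. Freezing the coefficients of $v_i^*$ at $t'$ changes them by a relative amount $O(\delta)$. With frozen coefficients, and for $\varphi$ supported in $|y-y_0|\le1$, we obtain

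$$\text{(9)}\qquad\Big|\int\sum_iw_i\,v_i^*\varphi\,dy\Big|\le C\delta\,\|\varphi\|_{C^\kappa}\sum_i|v_i|W_i(y_0).$$

The norm is taken in $y$. The terms containing $\eta$ are absorbed by $\eta'$ if $\kappa$ is large.

*A localized inequality.* Let $H$ be a smooth increasing step from $0$ to $1$, constant outside $[-1,1]$. Put $\chi(y)=\sum_lc_lH(y-l)$, where $c_l=1/L$ for $-2L\le l<-L$, $c_l=-1/L$ for $L<l\le2L$, and $c_l=0$ otherwise. We claim that, for small $\delta$ and with $C$ independent of $L$,

$$\text{(10)}\qquad\iint\mathcal K(y-y')\,\chi(y)\chi(y')\,\alpha(y)\cdot\beta(y')\,dy\,dy'\ge-\frac CL\int_{|y|\le2L+1}\mathcal E\,dy,$$

and that the same holds with any choice of origin for $y$.

Consider any sequence of these situations with $\delta\to0$, and measure $w_i$ in units $W_i(0)$. Along a subsequence, the weights converge locally uniformly to positive functions satisfying (8), and $w$ converges locally weakly to a tempered measure. By (9), this measure satisfies the limit relations of Lemma 1. Both sides of (10) converge, and the limit of the right side is nonzero. So it suffices to prove (10) in the limit with a uniform constant.

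For each integer $|l|\le2L$, choose a selection $Z_l$ adapted to $W(l)$, constant along the subsequence. The weights $W(l)$ and $W(0)$ are comparable, so the limit relations of each $Z_l$ define the same space $V(\omega)$.

Apply the limit relation for $j\notin Z_l$ to $H(\cdot-l)w$. The result is a distribution of bounded order supported in $[l-1,l+1]$. Divide its Fourier transform by the limit symbol of $v_j$, and call the quotient $r_j^l(\omega)$. Put $r_i^l=0$ for $i\in Z_l$. Adaptedness and (6) show that $e^{il\omega}r_j^l(\omega)$ and its first ten derivatives are at most $CW_j(l)$ on the band, with $C$ independent of $L$.

On the interior of the band, the smooth projection onto $V(\omega)^\perp$ annihilates the transform of $H(\cdot-l)w$ minus $r^l$. Therefore, with $r=\sum c_lr^l$,

$$\widehat{\chi w}(\omega)-r(\omega)\in V(\omega).$$

Lemma 1(a) gives

$$\operatorname{Re}\langle\widehat{\chi\alpha},\widehat{\chi\beta}\rangle\ge\operatorname{Re}\Big(\langle r_\alpha,\widehat{\chi\beta}\rangle+\langle\widehat{\chi\alpha},r_\beta\rangle-\langle r_\alpha,r_\beta\rangle\Big).$$

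Multiply by $\hat{\mathcal K}$ and integrate. The inverse transform of $\hat{\mathcal K}r_j^l$ is at most $CW_j(l)(1+|y-l|)^{-10}$. By (8), the first two terms on the right contribute at most $(C/L)\sum_l\mathcal E(l)$ in absolute value. Integration by parts and (8) bound the pairing of $r_\alpha^l$ with $r_\beta^{l'}$ by $C\mathcal E(l)(1+|l-l'|)^{-4}$. So the third term obeys the same bound. This proves (10).

*Averaging.* Integrate (10) over all origins in one period. The autocorrelation of $\chi$ is at least $2L$ at zero, and has Lipschitz constant at most $2$. After division by its value at zero, replacing it by one costs at most the first term on the right of (7).

Finally, the convolution of $(1+|y|)^{-2}$ with itself is $O((1+|y|)^{-2})$. Hence the integral of $\mathcal E\,dt$ over a period is at most

$$C\int(1+|\tau|/\sigma)^{-2}\rho(\tau)\,\frac{d\tau}\sigma+C\eta'(R_1+\eta').$$

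This gives (7). ∎

**Lemma 3:** *There are $\delta,\gamma>0$ such that, on every $(\delta,\eta)$-recurrent interval with $0<\eta\le1$,*

$$\sum_i\int_{t'}^{t''}\alpha_i\,dt\int_{t'}^{t''}\beta_i\,dt\le CR_1^2\eta^\gamma.$$

**Proof:** The number $\mathcal N=\int\rho(\tau)|\tau|^{-3/2}d\tau$ is finite. Away from zero, the Fourier transform of $|y|^{1/2}$ is a negative multiple of $|\omega|^{-3/2}$. Thus $\int_0^\infty y^{1/2}\mathcal K(y)\,dy=-c_1<0$. By Fubini's theorem, the left side of (7), integrated against $\sigma^{-3/2}d\sigma$ on $(0,\infty)$, equals $-c_1\mathcal N$.

For $\sigma>\ell$ that left side vanishes, since $\rho$ has period $\ell$ and no frequency in the rescaled band. For every $\sigma$ it is at least $-CR_1^2\sigma$. Use this bound below $\sigma_0=\eta^{1/(\kappa+1)}$, and use (7) for $\sigma_0\le\sigma\le\ell$. We obtain

$$c_1\mathcal N\le(C/L)\mathcal N+C_LR_1^2\sqrt{\sigma_0}.$$

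Fix $L$ so large that the first term can be absorbed. The sum in the statement equals $\int_0^\ell\rho$, which is at most $\ell^{3/2}\mathcal N$. ∎

We next remove dependent active sets by a small perturbation. If $I$ is not independent, take a nonzero operator solution of (2.2). By (3), its $u$ part vanishes, and hence so does its $x$ part. Its $\lambda$ part $U_I$ is therefore nonzero. For every trajectory and every test function away from the poles, integration by parts gives

$$\text{(11)}\qquad\int\varphi\,U_I^*d_I\,dt=\int(U_I\varphi)\cdot s_I\,dt.$$

The image of the polynomials under $U_I^*$ is infinite dimensional. So we can fix a rational polynomial vector $d^0$ such that, for every dependent $I$, the function $U_I^*d_I^0$ lies outside the image of the data space. Adjoin $d^0$ to that space.

For a function on an interval, let $\|\cdot\|_*$ be the largest modulus of its integral over a subinterval.

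**Lemma 4:** *Fix $K$. Let $q$ be a sufficiently large integer, put $h=2^{-Kq}$, and replace $d$ by $d+2^{-3q}d^0$. Suppose $R_1\le2^q$. Then $[a,b]$ can be divided into at most $q^C$ pieces, each of which either has length at most $h/2$ or carries polynomials $\hat u,\hat s,\hat\lambda$ of degree at most $q$ with*

$$0\le\hat\lambda\le M,\qquad\|u^*-\hat u\|_*,\ \|s-\hat s\|_*,\ \|\lambda-\hat\lambda\|_*\le h^2.$$

**Proof:** In each one-sided neighborhood, set aside $t\le h/2$. Cut the rest into $O(q)$ intervals whose endpoints have ratio at most $1+\delta$. Put $\eta=2^{-K'q}$, where $K'$ will be large.

Classify the times in each interval by recording, for every $\psi\in\Psi$, either that $|\psi|\le\eta/2$, or the sign of $\psi$ and the integer part of $\log_{1+\delta}|\psi|$. There are at most $q^C$ classes. By continuity, the smallest closed interval containing a class is recurrent.

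The endpoints of these intervals cut out at most $q^C$ *arcs*. By Lemma 3, each arc has a selection $Z$ with $\int|w_Z|\le\eta_1$. By choice of $K'$, we can make $\eta_1$ smaller than any fixed power of $2^{-q}$. Consider an arc longer than $h/2$.

We first show that $Z$ is determinate. It cannot contain both $\lambda_i$ and $M-\lambda_i$. Suppose its active set $I$ is dependent. For suitable $\kappa$, the function $t^\kappa U_I^*d_I$ lies in a fixed finite dimensional space of functions analytic at zero, and has norm at least $c2^{-3q}$. Orders of vanishing in such a space are bounded. So some derivative of bounded order has one sign, and modulus at least $c2^{-3q}$, on a subinterval of the arc of length $h/2$. Test (11) with $t^\kappa$ times the corresponding derivative of a bump function. This gives $c2^{-3q}h^C\le\eta_1h^{-C}$, which is false for large $K'$.

We may therefore use (2.3), with forcing $w_Z$. All coefficients are $O(h^{-C})$ on the arc. Local smooth averages of $Y$ are bounded through $X$, by integration by parts. The differential equation, on windows whose length is a suitable power of $h$, then gives $|Y|\le R_1h^{-C}$.

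Write $Y=Sz$ as in (2.4). Then

$$\dot z_j=\Phi_j'z_j+(S^{-1}\mathcal Bw_Z)_j.$$

The function $\operatorname{Re}\Phi_j$ is monotone on the arc. Integrating from the endpoint $t_j$ at which it is larger gives

$$z_j(t)=z_j(t_j)e^{\Phi_j(t)-\Phi_j(t_j)}+O(\eta_1h^{-C}).$$

The leading coefficient of a nonzero $\Phi_j$ is not imaginary. So this exponential has modulus at most one in a complex rhombus, of fixed small angle, having the arc as a diagonal.

Dropping the errors and the terms in $w_Z$ yields a function $\hat X$ which is holomorphic and $O(R_1h^{-C})$ in the rhombus. For test functions on the arc,

$$\Big|\int(X-\hat X)\varphi\,dt\Big|\le\eta_1h^{-C}\|\varphi\|_{C^\kappa}.$$

Both functions are bounded. Smoothing the indicator of a subinterval therefore makes $\|X-\hat X\|_*$ smaller than any prescribed power of $2^{-q}$, when $K'$ is large. We may replace $\hat X$ by its real part on the arc.

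Set aside length $h/4$ at each end of the arc. Divide the remainder geometrically into $O(q)$ pieces, each shorter than a small constant times its distance from the ends. If that constant is small enough in terms of $K$, Taylor polynomials of degree $q$ approximate $\hat X$ within $h^3$.

Cauchy's estimate bounds $\hat X'$ near these pieces. Since $0\le\lambda\le M$, the bound on $\|X-\hat X\|_*$ then forces the polynomial for $\lambda$ into $[-2h^3,M+2h^3]$. An affine correction of that order puts it in $[0,M]$. ∎

## 4. COMPUTATION BY ADAPTIVE DISCRETIZATION

We have $J(u)\ge-CR^2$ for all $u$, and $\min F\le J^*\le CR^2$. Take $M$ to be a sufficiently large multiple of $R^2/\varepsilon$. Then minimizing $F$ within $\varepsilon$ gives an $\varepsilon$-solution.

If $b-a$ is below a suitable power of $\varepsilon/R$, the control $u=0$ will do. Otherwise choose $q=\lceil C\log(R/\varepsilon)\rceil$ so that $R_1$, $1/\varepsilon$ and $1/(b-a)$ are at most $2^q$. The perturbation in Lemma 3.4 changes $F$ by at most $\varepsilon/4$. We make it, and seek to minimize the new $F$ within $\varepsilon/2$. Its minimum is denoted by $F^*$.

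Put $h=2^{-Kq}$. A quantity is *negligible* if it is at most $2^{O(q)}h$, with the implied constant independent of $K$. We fix $K$ at the end.

Let $\Delta=[t',t'']$ be a cell of a mesh. Let $\pi_0,\dots,\pi_q$ be its Bernstein basis of degree $q$; these functions are nonnegative and sum to one. For a scalar polynomial $s$ with Bernstein coefficients $s_0,\dots,s_{3q}$ in degree $3q$, put

$$g^-(s)=\sum_l\max\Big(0,-\int_\Delta\pi_ls\,dt\Big),\qquad g^+(s)=\frac{|\Delta|}{3q+1}\sum_l\max(0,-s_l).$$

For vectors, sum over the components. Then $g^-(s)\le\int_\Delta s^-\le g^+(s)$. The integrals in $g^-$ are cuts of the kind used in [8], with polynomial weights.

On $\Delta$ we use controls $u$ of degree at most $2q$ and an initial state $y'$. Their coefficients are restricted to a sufficiently large box of radius $2^{O(q)}$. The response and its slack are holomorphic in a disc of fixed radius $r_0$, where they are at most $2^{O(q)}(r_0/|\Delta|)^{2q}$. So there is a constant $h_0=h_0(K)$ such that, if $|\Delta|\le h_0$, they are within $h^2$ of polynomials $\tilde x,\tilde s$ of degree $3q$. These can be taken to depend affinely on $(y',u)$, with rational coefficients.

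The running cost can be approximated within $h$ by a convex polyhedral function $\tilde J_\Delta$ with a description of polynomial size. To see this, round it to an affine function plus a positive combination of squares, and use the construction of Yarotsky [18] and Beach et al. [2]. For $y_0\in[0,1]$, maximize $\sum_{l=1}^j4^{-l}y_l$ subject to

$$0\le y_l\le2\min(y_{l-1},1-y_{l-1}).$$

The maximum is within $4^{-j}$ of $\phi(y_0)=y_0-y_0^2$. Indeed, $4\phi(y_{l-1})\ge y_l+\phi(y_l)$, with equality at the upper limit.

Let $\Pi_\Delta^\pm$ be the set of triples $(y',y'',z)$, in a box of radius $2^{O(q)}$, for which some such control satisfies

$$\text{(1)}\qquad|y''-\tilde x(t'')|_\infty\le h,\qquad z\ge\tilde J_\Delta(y',u)+Mg^\pm(\tilde s).$$

These are projections of explicit polytopes, and $\Pi_\Delta^+\subset\Pi_\Delta^-$.

A *chain* consists of a set of marked cells and a triple for each cell. The triple lies in $\Pi^-$ if the cell is marked, and in $\Pi^+$ otherwise. Adjacent states agree, and the first is $\xi$. One final polytope accounts for the terminal terms of $F$. The *cost* of the chain is the sum of its $z$ coordinates.

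Let $N_0=q^C$, with $C$ sufficiently large, and let $N$ denote the current number of cells.

**Algorithm:**

**Step 0:** Divide $[a,b]$ into the least number of equal cells of length at most $h_0$.

**Step 1:** Using Lemma 1, find a chain with at most $CN_0\sqrt N$ marked cells whose cost $z$ is no greater than that of any chain with at most $N_0$ marked cells. Let $u$ be its control.

**Step 2:** Compute $F(u)$ within $\varepsilon/16$. If the result is at most $z+\varepsilon/4$, stop. Otherwise bisect every marked cell longer than $h$ and return to Step 1.

**Lemma 1:** *For fixed $n$, if some chain has at most $N_0$ marks, Step 1 can be carried out in time polynomial in $N$ and the lengths of the cell descriptions.*

**Proof:** Put $\nu=2n+2$ and $b_0=(2\nu)^2$. Pad with trivial cells, and arrange the cells as the leaves of a complete $b_0$-ary tree. The *summary* of a chain over a block is its first state, last state and cost. It is a point of $\mathbb R^{2n+1}$.

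For a block $\Lambda$ and a budget $\mu\ge0$, define a polytope $\mathcal Y(\Lambda,\mu)$ as follows. At a leaf it is $\Pi^-$ if $\mu\ge1$, and $\Pi^+$ otherwise. At a block with children $\Lambda_l$, take every vector of nonnegative integers $j_l$ with $\sum j_l\le2b_0$. Compose the sets $\mathcal Y(\Lambda_l,j_l\mu/b_0)$ by matching states and adding costs. Let $\mathcal Y(\Lambda,\mu)$ be the convex hull of all these compositions.

Every chain with at most $\mu$ marks has its summary in $\mathcal Y(\Lambda,\mu)$. For if it has $\mu_l$ marks in $\Lambda_l$, take $j_l=\lceil b_0\mu_l/\mu\rceil$, or zero when $\mu=0$, and use induction.

Conversely, at height $H$ each point of $\mathcal Y(\Lambda,\mu)$ is the summary of a chain with at most $(2\nu)^H\mu$ marks. By Carathéodory's theorem it is an average of $\nu$ points of the compositions. Each of these has a chain with at most $2\mu(2\nu)^{H-1}$ marks. Average those chains and take the union of their marks. At the root, $(2\nu)^H\le C\sqrt N$.

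The convex hull of a union of polytopes has a lifted description of size proportional to their total size (Balas [1]). The size therefore grows by a constant factor per level, and is polynomial at the root. One linear program minimizes the cost there. Its solution supplies a convex combination at every node. Reduce each combination to $\nu$ terms without changing the points being combined, and then average. This produces the chain with numbers of polynomial length. ∎

We also use the classical one-circle theorem (see Krandick and Mehlhorn [9]).

**Lemma 2:** *If a real polynomial has no root in the open disc with diameter $\Delta$, its Bernstein coefficients on $\Delta$ are all nonnegative or all nonpositive.*

**Proof:** This is clear for a real linear factor. A factor $(t-\zeta)(t-\bar\zeta)$ has middle coefficient $\operatorname{Re}(t'-\zeta)(t''-\bar\zeta)\ge0$. The property is preserved by products and by raising the degree. ∎

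**Proof of Theorem 2.1:** Let $\Xi$ consist of the endpoints of the pieces in Lemma 3.4, and of the real parts of the roots of all nonzero polynomials $\hat s_i$, $\hat\lambda_i$, $M-\hat\lambda_i$. Then $|\Xi|\le N_0$. The algorithm does not know $\Xi$.

Call a cell *tame* if its interior misses $\Xi$. All cells are longer than $h/2$, so a tame cell lies in a piece carrying polynomials. By Lemma 2, each $\hat s_i$ has Bernstein coefficients of one sign there, and those of $\hat\lambda$ lie in $[0,M]$. At most $N_0$ cells are not tame.

Each iteration increases $\sqrt N$ by at most $CN_0$. So $N$ stays polynomial in $q$ for polynomially many iterations, and sums of negligible quantities over the mesh remain negligible.

*Upper bound for $z$.* Mark the cells which are not tame, and use the optimal states at the nodes. Let $\mathcal H$ be the Hessian, with respect to the control, of the running cost on a cell. It is uniformly positive definite on $L_2$. Let $u_\Delta$ be the $\mathcal H$-orthogonal projection of $u^*$ onto the polynomials of degree $2q$. This does not increase the quadratic part of the cost.

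Consider the linear part of the cost, the final state, and the integrals $\int\pi_ls$, as functionals of $u$. Their representatives in the $\mathcal H$ inner product solve unconstrained linear-quadratic problems, whose forcing is analytic or is $\pi_l$ times an analytic function. They are therefore holomorphic in a fixed disc, with bound $2^{O(q)}(r_0/|\Delta|)^q$. For small $h_0$ they are within $h^2$ of polynomials of degree $2q$. Hence projection changes these functionals by at most $2^{O(q)}h^2$.

It follows that the first condition in (1) holds. It also follows that the cost with $g^-$ exceeds the true cost of $u^*$ on the cell only negligibly.

On a tame cell, $u_\Delta-\hat u$ is the projection of $u^*-\hat u$. Integration by parts and equivalence of norms on polynomials give

$$\|u_\Delta-u^*\|_*\le2^{O(q)}h^2,\qquad\|\tilde s-\hat s\|_*\le2^{O(q)}h^2.$$

Since $|\Delta|>h/2$, the Bernstein coefficients of $\tilde s-\hat s$ are negligible. Moreover

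$$g^+(\hat s_i)=\max\Big(0,-\int_\Delta\hat s_i\Big)\le\int_\Delta s_i^-(u^*)+h^2.$$

So the same cost bound holds with $g^+$. In every iteration, therefore,

$$\text{(2)}\qquad z\le F^*+\text{negligible}.$$

In particular, if the algorithm stops, then $F(u)\le F^*+\varepsilon/2$.

*Termination.* The optimality conditions imply, for every control,

$$\text{(3)}\qquad F(u)-M\int\sum_is_i^-(u)\,dt-\int\lambda\cdot s(u)\,dt\ge F^*+c\|u-u^*\|_2^2.$$

Suppose every marked cell in Step 1 is tame or has length at most $h$. The true response to $u$ differs negligibly from the cell responses. We claim that the penalty charged on each cell is at least $-\int_\Delta\lambda\cdot s(u)$, up to a negligible amount.

- On an unmarked cell, this follows from $0\le\lambda\le M$.
- On a tame cell, it follows from $Mg^-(\tilde s)\ge-\int\hat\lambda\cdot\tilde s$.
- On a cell of length at most $h$, the integral itself is negligible.

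By (3), $z\ge F^*+c\|u-u^*\|_2^2-\text{negligible}$. Together with (2), this gives $\|u-u^*\|_2\le2^{O(q)}\sqrt h$, and hence $F(u)\le z+2^{O(q)}\sqrt h$. For a large fixed $K$ the algorithm stops.

Thus every unsuccessful iteration bisects a cell longer than $h$ having a point of $\Xi$ in its interior. This can happen $O(q)$ times for each point. There are $O(qN_0)$ iterations, and the final size is polynomial in $q$.

Under A3, all coefficients are computed by Taylor expansion in polynomial time. The value $F(u)$ is computed by Taylor expansion and approximation of polynomial roots. Without A3, the same argument proves existence. ∎

## 5. OSCILLATORY PLANTS

**Lemma 1:** *Suppose $I$ is independent and (2.2) has an exponent with nonzero imaginary leading coefficient. Then some formal basis solution with such an exponent has $x\ne0$ and $u\ne0$.*

**Proof:** Write (2.2) as $\mathcal LX=0$. This operator is formally self-adjoint, with boundary form $x\cdot\tilde p-p\cdot\tilde x$. The form is constant on pairs of solutions.

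It is also nondegenerate. Given a solution $X\ne0$ on an interval without singular points, choose a test vector $\varphi$ with $\int X\cdot\varphi\ne0$. By regularity, $\mathcal L\tilde X=\varphi$ has a solution vanishing to the left of the support. To the right of the support it solves (2.2), and Green's identity shows that it pairs nontrivially with $X$.

The form is thus given by a nonsingular meromorphic matrix in the variables $Y$, so it is nondegenerate on formal solutions as well. Formal solutions with exponents $\Phi,\tilde\Phi$ can have a nonzero constant pairing only if $\tilde\Phi=-\Phi$. Of two basis solutions which pair nontrivially, at least one has $x\ne0$. For that one, $u=0$ would give $\dot x=Ax$, whose exponents vanish. ∎

**Proof of Theorem 2.2:** Let $t$ be the distance from the singular point. By Lemma 1, (2.2) has a complex solution with all components $O(|e^\Phi|t^{-\kappa})$, and with a control component

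$$u_j(t)=e^{\Phi(t)}t^r(\log t)^l(c_0+o(1)),\qquad c_0\ne0.$$

Here $\operatorname{Im}\Phi$ has order $t^{-\gamma}$ and $\operatorname{Re}\Phi=O(t^{-\gamma'})$, where $0\le\gamma'<\gamma$.

For small $t_1$, let $[a,b]$ be the time interval on which

$$t_1\le t\le t_1+t_1^{1+(\gamma+\gamma')/2}.$$

On it, $\operatorname{Re}\Phi$ varies by $o(1)$, while $\operatorname{Im}\Phi$ varies monotonically by an amount of order $t_1^{-(\gamma-\gamma')/2}$.

Scale the solution so that the largest modulus on $[a,b]$ of its components, and of those of $Dx+Eu$, is $1/2$. Denote its real part by $(x^*,u^*,p,\lambda)$. Then $u_j^*$ alternates in sign on at least $ct_1^{-(\gamma-\gamma')/2}$ disjoint intervals. On each of them $\int(u_j^*)^2\ge t_1^C$.

Let $\mathbf 1_I$ be the indicator vector of $I$. Omit the terminal constraint, and set

$$d=\mathbf 1-\mathbf 1_I,\quad f_1=-D^T\mathbf 1_I,\quad f_2=-E^T\mathbf 1_I,\quad\xi=x^*(a),\quad f_3=p(b).$$

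The control $u^*$ is feasible. It satisfies the optimality conditions with multipliers $1+\lambda_i\in[1/2,3/2]$ on $I$ and zero elsewhere. So it is optimal, and A2 holds with a fixed $R$. Every control satisfies

$$J(u)+\tfrac32g(u)\ge J^*+c\|u-u^*\|_2^2.$$

Take $t_1$ to be a sufficiently small positive power of $\varepsilon$. Then the $j$th component of an $\varepsilon$-solution must take the sign of $u_j^*$ somewhere on each of the alternating intervals. A piecewise polynomial has fewer sign changes than coefficients. ∎

## 6. MODIFICATIONS AND GENERALIZATIONS

Linear costs reduce to the case already treated. If $Q=P=0$ and some optimal control has norm at most $R$, replace $J$ by

$$\tfrac12\int|u|^2dt+\frac{R^2+2}{\varepsilon}J.$$

An $\varepsilon$-solution of the new problem is one of the old. So Theorem 2.1 holds for linear costs whenever the plant with $Q=0$, $P=I$ is not oscillatory. We do not claim the converse for linear costs.

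The criterion can often be checked without elimination. Constant plants have no nonzero exponents. In general, differentiate each constraint in $I$ until the control first appears, and collect the coefficient rows in a matrix $\Gamma_I(t)$.

Where $\Gamma_I$ has full row rank, the constraints can be solved for part of $u$. What remains is an unconstrained problem with analytic coefficients, so the states in (2.2) are analytic there. Where $\Gamma_I$ is square and its determinant has a simple zero, the states obey a system with a simple pole, whose exponents vanish. By Lemma 5.1, neither situation produces oscillation.

For a pure state space constraint, the integral measure of violation gives a uniform one. An $\varepsilon$-solution has $\|u\|_2\le CR$, so its trajectory is Hölder continuous of order $1/2$. Its pointwise violation is therefore at most $C(R^2\varepsilon)^{1/3}$.

The constants and exponents in Theorem 2.1 depend on the plant and are built into the algorithm. We have not tried to make them small. Theorem 2.2 applies to every oscillatory plant, but we prove NP-hardness only for the following one.

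## 7. AN EXAMPLE

**Proof of Theorem 2.3:** Given positive integers $\mu,\nu,N$, it is NP-complete to decide whether some integer $1\le j\le N$ satisfies $j^2\equiv\nu\pmod\mu$ (Manders and Adleman [10]). We may assume $\mu\ge2$ and $\nu,N\le\mu$. Put $\delta=1/(1000\mu^3)$, $W=\delta^{-2}$, and

$$\phi(\tau)=W\Big[\cos2\pi\Big(\tau-\frac1{3\mu}\Big)-1\Big]+\cos2\pi\Big(\tau^3-\frac\nu\mu\Big)-\cos\frac\pi\mu.$$

This function is negative unless $\tau$ is within $\delta$ of $j+1/(3\mu)$ for an integer $j$. For $1\le j\le N$,

$$\Big(j+\frac1{3\mu}\Big)^3=j^3+\frac{j^2}\mu+\frac j{3\mu^2}+\frac1{27\mu^3}.$$

Throughout that neighborhood, $\tau^3-\nu/\mu$ is within $0.39/\mu$ of $(j^2-\nu)/\mu$, modulo one. So if there is no solution, $\phi<0$ on $[1,N+\frac12]$. If $j$ is a solution, then $\phi(j+1/(3\mu))\ge c\mu^{-2}$. In both cases $\phi(1)<0$, $\phi<0$ on $[N+\frac12,N+1]$, and $|\phi'|\le\mu^C$ on $[1,N+1]$.

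Put $\sigma=1-t$ and $\tau=1/\sigma$. Use complex states $y_1,\dot y_1,y_3,\dot y_3$ and a real state $x_0$. The controls are $\ddot y_1,\ddot y_3,\dot x_0$, with all real coordinates in $[-1,1]$. Impose, as pairs of real inequalities,

$$\text{(1)}\qquad\sigma^{l+1}\dot y_l=(2\pi il-8\sigma^l)y_l,\qquad l=1,3.$$

Let $\varepsilon_0=10^{-3}W^{-1}(N+1)^{-2}$. Choose the initial states so that (1) forces

$$y_1=\varepsilon_0W\sigma^8e^{2\pi i(\tau-1/(3\mu))},\qquad y_3=\varepsilon_0\sigma^8e^{2\pi i(\tau^3-\nu/\mu)}.$$

The corresponding controls are admissible.

Put $t_1=1-1/(N+\frac12)$. Minimize $\int_0^1x_0\,dt$, with $x_0(0)=0$ and

$$\text{(2)}\qquad x_0\ge0,\qquad x_0\ge\tfrac12(t-t_1),\qquad x_0\ge\operatorname{Re}(y_1+y_3)-\varepsilon_0\Big(W+\cos\frac\pi\mu\Big)\sigma^8.$$

The plant is fixed. The integers enter only through the initial state and through right hand sides spanned by $1,t,\sigma^8$.

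Along the forced trajectory, the last bound in (2) is $f=\varepsilon_0\sigma^8\phi(\tau)$. For $t\ge t_1$ it is at most $\frac12(t-t_1)$. The maximum of the three bounds starts at zero and has Lipschitz constant at most one. So it is the optimal $x_0$, and the optimal cost is

$$\text{(3)}\qquad\tfrac14(1-t_1)^2+\int_0^{t_1}\max(0,f)\,dt.$$

The integral is zero if the congruence has no solution, and at least $\mu^{-C}$ if it has one.

To make the instance rational, relax the state space constraints by $\varepsilon=\mu^{-C'}$ and round the data within a small multiple of $\varepsilon$. The same controls remain feasible. Hence an $\varepsilon$-solution costs at most (3) plus $O(\varepsilon)$.

Conversely, an $\varepsilon$-solution satisfies (1) with an integrated residual $O(\varepsilon)$. On $[0,t_1]$, the derivative of $y_l\sigma^{-8}e^{-2\pi i\tau^l}$ is bounded by $(2\mu)^{12}$ times that residual. So $y_l$ stays within $O(\varepsilon\mu^{12})$ of the forced trajectory there. Integrating (2) shows that the cost is at least (3) minus $O(\varepsilon\mu^{12})$.

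For a large fixed $C'$, the cost of an $\varepsilon$-solution therefore decides the congruence, while $\log(1/\varepsilon)=O(\log\mu)$. The reduction at the start of Section 6 transfers the result to $Q=0$, $P=I$. ∎
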